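# On the total length of the delay stability windows of an unstable plant

Claude

*Autonomous unpublished manuscript*

**Abstract**—The delay margin measures only the first interval of delays on which a feedback loop is stable, although stability may return in later windows. In this paper we ask how large the total length of all windows can be. We consider real rational single-input-single-output plants and real linear time-invariant controllers with high-frequency loop gain below one, and show that an unstable pole $p$ limits the total length to $2/\mathrm{Re}(p)$. We then compare with the maximum delay margin, for plants without poles or zeros on the imaginary axis. If there is a single unstable pole and at most one nonminimum phase zero, lying to the right of it, then the later windows gain nothing. For minimum phase plants with one complex pair of unstable poles they can gain an arbitrarily large factor. The main tool is a branched covering of the right half plane with one boundary curve for each window.

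## I. Introduction

A feedback loop that loses stability as its time delay grows may regain it later. The stabilizing delays then form several intervals, called stability windows. For a given loop these are well understood; see, e.g., [1], [5].

Less is known when the controller is free to be chosen. Here the literature concerns the maximum delay margin $\tau_{\max}$, the supremum over linear time-invariant (LTI) controllers of the length of the window starting at zero. Middleton and Miller [6] proved that a real unstable pole $p$ forces $\tau_{\max}\le 2/p$. Further upper bounds are given in [3], [4], and lower bounds in [8], [9].

Ringh, Karlsson and Lindquist [9] explain this limitation geometrically. An interval of delays produces a forbidden cut for the complementary sensitivity function. The cut grows with frequency, and the function has to get past it before the passage closes. This explanation relies on the delays forming an interval. Several short windows produce a broken cut, with passages that can stay open to much higher frequencies. It is therefore natural to ask whether a controller can tolerate a larger *total length* of delays by dividing them among several windows. To the best of our knowledge this question has not been considered.

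In the present paper we show that, for a real single-input-single-output (SISO) loop with an unstable pole $p$, the total length is at most $2/\mathrm{Re}(p)$. The constant 2 is best possible. In Section II we specify the class of controllers and state the main results. Section III treats a real pole, and the argument there also covers multivariable systems with commensurate delays. In Section IV we treat complex poles, as well as several real poles, by a mean-square estimate. Section V constructs controllers giving lower bounds, Section VI contains examples, and Section VII concludes the paper.

## II. Stability windows for linear systems

Let $\mathbb C_+$ be the open right half plane and $\bar{\mathbb C}_+=\{s\in\mathbb C\mid \mathrm{Re}(s)\ge0\}$. Let $\mathcal A$ consist of the functions in $\mathcal H_\infty(\mathbb C_+)$ that are continuous on $\bar{\mathbb C}_+$. A function is called real if it is real on the positive axis. Unstable poles and nonminimum phase zeros are those in $\mathbb C_+$, counted with multiplicity.

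The plant $P=N_P/D_P$ is a proper real rational function, where $N_P,D_P\in\mathcal A$ are real, rational and coprime, and $D_P(\infty)=1$. For a controller $K=N_K/D_K$ with real coprime $N_K,D_K\in\mathcal A$, set $N=N_PN_K$ and $D=D_PD_K$. We call $K$ *admissible* if

$$
D(s)\to1\quad\text{and}\quad\limsup|N(s)|<1\qquad\text{as }|s|\to\infty\text{ in }\bar{\mathbb C}_+ .\tag{1}
$$

Admissible controllers may be unstable or infinite-dimensional. Every proper real rational $K$ with $|P(\infty)K(\infty)|<1$ is admissible, and the other proper real rational controllers tolerate no positive delay, cf. [9, Rem. 1].

An admissible $K$ stabilizes $Pe^{-st}$ when

$$
\chi_t(s):=D(s)+N(s)e^{-st}
$$

has no zeros in $\bar{\mathbb C}_+$. By (1), $\chi_t$ is then invertible in $\mathcal H_\infty$. We denote the set of such delays $t\ge 0$ by $E(P,K)$. Its components are the stability windows.

### A. The delay margin problem

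The maximum delay margin is

$$
\tau_{\max}(P):=\sup\{\tau\mid[0,\tau]\subset E(P,K)\text{ for some admissible }K\}.
$$

For strictly proper plants, the bounds in [6] imply that $\tau_{\max}\le2\pi/|p|$ for every unstable pole $p$. For real $p$ they give $\tau_{\max}\le 2/p$, which improves to $2/p-2/z$ in the presence of a real zero $z>p$.

These bounds are obtained by deforming the delay continuously into an all-pass factor that cancels an unstable pole. The argument breaks down at a gap between two windows. Connectedness of the uncertainty is also a standing assumption in the general interpolation framework of [10].

### B. The total delay margin problem

With $|\cdot|$ denoting Lebesgue measure, we define the *maximum total delay margin* by

$$
\lambda_{\max}(P):=\sup_{K\text{ admissible}}|E(P,K)|.
$$

We do not require that $0\in E(P,K)$. Clearly $\lambda_{\max}\ge\tau_{\max}$. It is not obvious that $\lambda_{\max}$ is finite, since windows can occur arbitrarily far out, even for a nominally stable loop.

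**Proposition 1.** *Let $P=1/(s-p)$ with $p>0$, and let $t_1>0$. Then $\{0,t_1\}\subset E(P,K)$ for some admissible $K$.*

*Proof.* We interpolate by an invertible function, in the spirit of [12]. Set

$$
V=\frac{2p^2t_1}{(1-e^{-pt_1})(s+p)},\qquad U=e^{-(1-e^{-st_1})V},\qquad T=\frac{1-U}{1-e^{-st_1}} .
$$

Expanding the exponential shows that $(s+p)T\in\mathcal A$. Moreover $U(p)=e^{-pt_1}$, so $T(p)=1$. With $N_P=1/(s+p)$ and $D_P=(s-p)/(s+p)$, take $N_K=T/N_P$ and $D_K=(1-T)/D_P$. Then (1) holds, $\chi_0=1$, and $\chi_{t_1}=U$. ∎

Our main result bounds the total length, whatever the number and position of the windows.

**Theorem 2.** *Let $p$ be an unstable pole of $P$.*

1. *$\lambda_{\max}(P)\le 2/\mathrm{Re}(p)$.*
2. *If $p$ is real and $P$ has a real zero $z>0$, then $\lambda_{\max}(P)\le2|1/p-1/z|$.*
3. *If $P$ has real unstable poles with sum $H>0$, then $\lambda_{\max}(P)\le4/H$.*

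The next theorem shows how tight these bounds are, and compares the two margins.

**Theorem 3.** *Assume that $P$ is unstable and has no poles or zeros on the imaginary axis.*

1. *If $P$ has exactly one unstable pole $p$, and either no nonminimum phase zero (set $z=\infty$) or exactly one, $z>p$, then*
$$\lambda_{\max}=\tau_{\max}=\frac2p-\frac2z .$$
2. *If $P$ is minimum phase and all its unstable poles are real, with sum $H$, then*
$$\frac1{2H}\le\tau_{\max}\le\lambda_{\max}\le\frac4H .$$
3. *If $P$ is minimum phase and its unstable poles are one nonreal pair $p,\bar p$, then*
$$\frac{2}{9\,\mathrm{Re}(p)}\le\lambda_{\max}\le\frac{2}{\mathrm{Re}(p)} .$$

Thus the later windows gain nothing in the first case. In the second they gain at most a factor 8, whatever the number of poles. In the third case, for strictly proper $P$, the ratio $\lambda_{\max}/\tau_{\max}$ is at least $|p|/(9\pi\,\mathrm{Re}(p))$, which is unbounded.

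## III. Upper bounds for a real pole via a branched covering

In this section we allow a more general characteristic function

$$
\chi(s,d)=\sum_{k=0}^nc_k(s)d^k,\qquad c_k\in\mathcal A,
$$

whose coefficients need not be real. We assume that there are $R,\delta>0$ such that

$$
\chi(s,d)\ne0\quad\text{for }s\in\bar{\mathbb C}_+,\ |s|\ge R,\ |d|\le1+\delta .\tag{2}
$$

Let $E(\chi)$ be the set of $t\ge0$ for which $\chi(s,e^{-st})$ has no zeros in $\bar{\mathbb C}_+$. By (1), the function $\chi=D+Nd$ satisfies (2), and in this case $E(\chi)=E(P,K)$.

**Lemma 4.** *The set $E(\chi)$ is open in $[0,\infty)$. Moreover, let $Q_\ell\in\mathcal A$ satisfy $|Q_\ell|\le1$ and tend to $1$ uniformly on bounded subsets of $\bar{\mathbb C}_+$. Set $\chi^{(\ell)}(s,d)=\chi(s,Q_\ell(s)d)$. Then each compact subset of $E(\chi)$ lies in $E(\chi^{(\ell)})$ for all large $\ell$.*

*Proof.* By (2), zeros can occur only for $|s|\le R$. For such $s$, and for $t$ in a compact subset of $E(\chi)$, the modulus of $\chi(s,e^{-st})$ has a positive minimum. Both claims follow from uniform continuity. ∎

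The main step is to construct a replacement for the all-pass factor of [6] that uses all windows at once. We let both the frequency and the delay be analytic functions of a new variable $q$ on the Riemann sphere $\hat{\mathbb C}$.

**Lemma 5.** *Let $p,z>0$ be distinct, and let $[a_j,b_j]$, $j=1,\dots,m$, be disjoint real intervals of positive length such that*

$$
\sum_{j=1}^m(b_j-a_j)=2\Big|\frac1p-\frac1z\Big| .\tag{3}
$$

*Then there are disjoint intervals $I_j=[\alpha_j,\beta_j]\subset(0,\infty)$ and functions $\psi,\eta$ with the following properties, where $\Omega=\hat{\mathbb C}\setminus\bigcup_jI_j$.*

1. *$\psi:\Omega\to\mathbb C_+$ is analytic, and it is bounded outside every neighborhood of $\{\alpha_1,\dots,\alpha_m\}$. As $q\to\alpha_j$, the product $|\psi(q)|\,|q-\alpha_j|^{1/2}$ has a finite positive limit.*
2. *$\eta$ is analytic in $\mathbb C\setminus(-\infty,0]$ and maps $I_j$ onto $[a_j,b_j]$.*
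3. *$\Delta:=e^{-\psi\eta}$ extends to a meromorphic function on $\Omega$. It has exactly one zero $q_p$ and one pole $q_z$, both simple, and $\psi(q_p)=p$, $\psi(q_z)=z$.*

*Proof.* See Appendix A. ∎

Note that the gaps between the intervals do not enter (3). This is the reason why total length is the relevant quantity.

**Theorem 6.** *Let $\chi$ satisfy (2), and let $c_0(p)=0$ for some $p>0$. Then $|E(\chi)|\le2/p$. If in addition there is a $z>0$, $z\ne p$, at which each $c_k$ vanishes to order at least $k$, then $|E(\chi)|\le2|1/p-1/z|$.*

*Proof.* Suppose that the second claim fails. Since $E(\chi)$ is open, it then contains finitely many disjoint intervals satisfying (3). Apply Lemma 5 and set

$$
F(q)=\chi\big(\psi(q),\Delta(q)\big).
$$

The function $(\psi-z)\Delta$ is bounded near $q_z$, so $F$ is analytic in all of $\Omega$. Moreover, $F(q_p)=c_0(p)=0$. We obtain a contradiction from the argument principle.

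Fix $j$, let $t_j=\eta(\alpha_j)\in[a_j,b_j]$, and define

$$
F_\mu(q)=\chi\Big(\psi(q),\,e^{-\psi(q)[(1-\mu)t_j+\mu\eta(q)]}\Big),\qquad\mu\in[0,1].
$$

We claim that $F_\mu(q)\neq0$ for all $\mu$ and all $q\in\Omega$ sufficiently close to $I_j$. If not, there are $q_\ell\to q^*\in I_j$ and $\mu_\ell\to\mu^*$ with $F_{\mu_\ell}(q_\ell)=0$.

If $q^*\ne\alpha_j$, a subsequence of $\psi(q_\ell)$ converges to some $s\in\bar{\mathbb C}_+$. Then $\chi(s,e^{-st})=0$ for $t=(1-\mu^*)t_j+\mu^*\eta(q^*)$. This is impossible, since $t\in[a_j,b_j]\subset E(\chi)$.

If $q^*=\alpha_j$, then $|\psi(q_\ell)|\to\infty$, whereas

$$
\psi(q_\ell)\big(\eta(q_\ell)-t_j\big)=O\big(|q_\ell-\alpha_j|^{1/2}\big)\to0 .
$$

Since $|e^{-\psi t_j}|\le1$, the second argument of $\chi$ has modulus at most $1+o(1)$. This contradicts (2), and the claim follows.

Now surround each $I_j$ by a thin ellipse $\Gamma_j$ on which no $F_\mu$ vanishes. Choose the ellipses with disjoint interiors and with $q_p$ outside all of them. Along $\Gamma_j$, the function $F=F_1$ has the same winding number as $F_0$. The function $s\mapsto\chi(s,e^{-st_j})$ has no zeros in $\mathbb C_+$, so it has an analytic logarithm there. Composing with $\psi$ gives a single-valued logarithm of $F_0$, and hence this winding number is zero.

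Since this holds for every $j$, $F$ has no zeros in the part of the sphere outside the ellipses. This contradicts $F(q_p)=0$ and proves the second claim.

For the first claim, apply the second to $\chi(s,Q(s)d)$ with $Q=(z-s)/(z+s)$, and let $z\to\infty$. By Lemma 4, every compact subset of $E(\chi)$ has measure at most $2/p$. ∎

Taking $\chi=D+Nd$ proves part 2 of Theorem 2, and part 1 for real $p$. Theorem 6 also applies directly to delay differential equations.

**Corollary 7.** *Let $A_0,\dots,A_n$ be complex $M\times M$ matrices, and assume that $A_0$ has a real eigenvalue $p>0$. Then the set of $\tau\ge0$ for which $\dot x(t)=\sum_{k=0}^nA_kx(t-k\tau)$ is exponentially stable has measure at most $2/p$.*

*Proof.* Take $\chi(s,d)=(s+1)^{-M}\det(sI-\sum_kA_kd^k)$. This tends to $1$ as $|s|\to\infty$, uniformly for $|d|\le2$, and $\chi(p,0)=0$. ∎

### A. Relation to the forbidden cuts

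At frequency $\omega$, a set $E$ of stabilizing delays forbids the Nyquist curve to meet the arcs $\{-e^{i\omega t}\mid t\in E\}$. Their Möbius images are the broken version of the cut in [9]. Arcs from different windows may overlap, so $|E|$ cannot in general be read off from the forbidden set at a given frequency.

Lemma 5 keeps the windows apart. As $q$ goes once around the slit $I_j$, the point $\psi(q)$ runs through the imaginary axis, while the delay $\eta(q)$ stays in the $j$th window. Each window thus gets its own copy of the frequency axis. For $m=1$ and $p<z$, the map $s=\psi(q)$ is conformal and

$$
\Delta=e^{-a_1s}\,\frac{p-s}{p+s}\,\frac{z+s}{z-s},
$$

which is an all-pass factor of the kind used in [6].

*Remark 1.* Up to a Möbius transformation, $\psi$ is the function that appears in the proof of Pommerenke's theorem that the analytic capacity of a real compact set is a quarter of its length [7]. Domains slit along the real axis are also familiar from the gain margin problem [11].

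## IV. Upper bounds via a mean-square estimate

We return to the real SISO setting. Fix an admissible $K$ such that $E=E(P,K)$ is nonempty. The function $\max(|N(i\omega)|,|D(i\omega)|)$ is then even, bounded, and bounded away from zero. Divide $N$ and $D$ by the outer function that has this modulus and is positive on the positive axis [2, pp. 132–133]. After this normalization, $|N|,|D|\le1$ in $\mathbb C_+$, and almost everywhere on the imaginary axis one of the two moduli equals one. Hence

$$
|\chi_t(i\omega)|=|1-f(\omega)e^{-i\omega t}|,\qquad f(\omega):=-N(i\omega)\overline{D(i\omega)},\qquad |f|\le1 .
$$

For $t\in E$, the function $\chi_t$ is invertible in $\mathcal H_\infty$ and therefore outer. By (1) it is positive on the positive axis. Since its boundary modulus is even, the representation of outer functions takes the form

$$
\log\chi_t(s)=\frac1\pi\int_{\mathbb R}\frac{s}{s^2+\omega^2}\log|1-f(\omega)e^{-i\omega t}|\,d\omega,\qquad s\in\mathbb C_+ .\tag{4}
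$$

The function $f$ does not depend on $t$, so we can apply Plancherel's theorem in the delay variable.

**Lemma 8.** *Let $s\in\mathbb C_+$ and $\gamma\in\mathbb C$ satisfy $\mathrm{Re}\big(\gamma s/(s^2+\omega^2)\big)\ge0$ for all real $\omega$. Then*

$$
\int_E\big[\mathrm{Re}\big(\gamma\log\chi_t(s)\big)\big]^2dt\le\sum_{n,m\ge1}\frac1{nm}\mathrm{Re}\left(\frac{\gamma^2}{(n+m)s}+\frac{|\gamma|^2}{ns+m\bar s}\right).\tag{5}
$$

*Proof.* See Appendix B. ∎

The choice $\gamma=1$ is always allowed, since the kernel is then a positive multiple of a sum of two Poisson kernels. We need the constants

$$
\begin{aligned}
C_1&=\sum_{n,m\ge1}\frac2{nm(n+m)}=4\zeta(3)=4.8082\ldots,\\
C_2&=\sum_{n,m\ge1}\frac4{(n+m)^3}=4\zeta(2)-4\zeta(3)=1.7715\ldots,
\end{aligned}
$$

where the first is a classical Euler sum. A first consequence of (5) is that distant windows, such as those in Proposition 1, have small total length.

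**Proposition 9.** *If $p$ is an unstable pole of $P$ and $\sigma=\mathrm{Re}(p)$, then*

$$
\int_Et^2\,dt\le\frac1{\sigma^3}\left(C_2+(C_1-C_2)\frac{\sigma^2}{|p|^2}\right).\tag{6}
$$

*Proof.* Rescale time so that $p=1+i\nu$. Since $D(p)=0$, we have

$$
\chi_t(p)=N(p)e^{-pt},\tag{7}
$$

and thus $-\mathrm{Re}\log\chi_t(p)\ge t$ on $E$. Write $S=n+m$ and $\Theta=S^2+\nu^2(n-m)^2$, and note that

$$
(1+\nu^2)S^2-\Theta=4nm\nu^2 .\tag{8}
$$

For $s=p$ and $\gamma=1$, the right-hand side of (5) is

$$
\sum_{n,m}\frac1{nm}\left(\frac1{(1+\nu^2)S}+\frac S\Theta\right)
=\frac1{1+\nu^2}\sum_{n,m}\left(\frac2{nmS}+\frac{4\nu^2}{S\Theta}\right).
$$

Since $\Theta\ge S^2$, this is at most $(C_1+\nu^2C_2)/(1+\nu^2)$, which gives (6). ∎

Since $\int_Et^2dt\ge|E|^3/3$, Proposition 9 gives $|E|<2.44/\sigma$. To reach the constant 2 for a nonreal pole we also use the phase in (7). This is done in Appendix C, which completes the proof of part 1 of Theorem 2.

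To prove part 3, let $p_1,\dots,p_n$ be real unstable poles with sum $H$. Since $|D|\le1$ and $D$ vanishes at these poles,

$$
|D(H)|\le\prod_j\frac{H-p_j}{H+p_j}\le\prod_je^{-2p_j/H}=e^{-2}.
$$

Hence $|\log\chi_t(H)|\ge u(Ht)$ on $E$, where

$$
u(y)=\max\big(0,-\log(e^{-2}+e^{-y})\big)
$$

is nondecreasing. With $s=H$ and $\gamma=1$, (5) gives $\int_Eu(Ht)^2dt\le C_1/H$. If $|E|\ge4/H$, it follows that

$$
C_1\ge\int_0^4u(y)^2dy\ge u(1)^2+u(2)^2+u(3)^2>0.47+1.70+2.84>5,
$$

which is false. This proves part 3.

## V. Controller design

The upper bounds in Theorem 3 follow from Theorem 2. We now prove the lower bounds, using only proper rational controllers.

It suffices to design the loop gain. Let $L$ be proper, real and rational, with $|L(\infty)|<1$. Assume that its poles in $\bar{\mathbb C}_+$ are those of $P$, and that it vanishes at the nonminimum phase zeros of $P$. If $P$ has relative degree $n_0$, then

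$$
K_\ell=LP^{-1}(1+s/\ell)^{-n_0}
$$

is stable, proper and admissible. Apply Lemma 4 to $\chi=D_P(1+Ld)$. It shows that every compact set of delays for which the loop $L$ is stable lies in $E(P,K_\ell)$ for large $\ell$.

### A. One real unstable pole

The lower bound in part 1 is due to [6], and we include a short derivation. For small $\varepsilon>0$ let

$$
L=-\frac{\sqrt{1+\varepsilon^4}}{1+\varepsilon s}\,\frac{p+s}{p-s}\,\frac{z-s}{z+s},
$$

where the last factor is omitted if $z=\infty$. Then $|L(i\omega)|>1$ exactly for $|\omega|<\varepsilon$. The phase of $-L(i\omega)$ is

$$
\theta(\omega)=2\arctan(\omega/p)-2\arctan(\omega/z)-\arctan(\varepsilon\omega),
$$

which lies in $(0,\pi)$ for $0<\omega\le\varepsilon$. The Nyquist curve therefore encircles $-1$ once counterclockwise, and the loop is stable. Its delay margin is $\theta(\varepsilon)/\varepsilon$, which tends to $2/p-2/z$ as $\varepsilon\to0$.

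### B. Several real unstable poles

For part 2 we use a small gain argument, as in [8]. Let $B=\prod_j(s-p_j)/(s+p_j)$ and $L=(1-B)/B$. Then

$$
B(1+Le^{-st})=1-(1-B)(1-e^{-st}).
$$

On the imaginary axis, $|1-B|\le\sum_j2p_j/|i\omega+p_j|\le2H/|\omega|$ and $|1-e^{-i\omega t}|\le|\omega|t$. The last product thus has $\mathcal H_\infty$ norm at most $2Ht$, so the loop is stable for all $t<1/(2H)$.

### C. A complex pair of unstable poles

For part 3 let $\sigma=\mathrm{Re}(p)$, $r=|p|$ and $\rho=\sqrt{r^2+\sigma^2}$. For $0<\vartheta<\pi/4$ set $k_0=2\sqrt2\,\sigma\cos\vartheta$ and $k_1=\sqrt2\sin\vartheta$, so that $k_0>2\sigma$ and $0<k_1<1$. Take

$$
L=\frac{k_1(s^2+r^2)+k_0s}{s^2-2\sigma s+r^2}.\tag{9}
$$

Without delay the characteristic polynomial is $(1+k_1)(s^2+r^2)+(k_0-2\sigma)s$, which is stable. With $x=\omega-r^2/\omega$ we have

$$
-L(i\omega)=\frac{k_0+ik_1x}{2\sigma-ix}.
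$$

The modulus is strictly decreasing in $x^2$ and equals one at $x=\pm2\sigma$. The crossover frequencies are thus $\omega_\pm=\rho\pm\sigma$, and $-L(i\omega_\pm)=e^{\pm i\varphi}$ with $\varphi=\vartheta+\pi/4$.

We now count stability switches as in [1]. Characteristic roots lie on the imaginary axis exactly at the delays

$$
t_j^+=\frac{2\pi j+\varphi}{\omega_+}\quad(j\ge0),\qquad t_j^-=\frac{2\pi j-\varphi}{\omega_-}\quad(j\ge1).
$$

Differentiating $L(s)e^{-st}=-1$ at $s=i\omega$ gives

$$
\mathrm{Re}\Big(\frac{dt}{ds}\Big)=-\frac1\omega\frac{d}{d\omega}\log|L(i\omega)|.
$$

Hence a pair of simple roots enters $\mathbb C_+$ at each $t_j^+$, and a pair leaves at each $t_j^-$. Before a delay $t\in(t_j^-,t_j^+)$, at most $j$ pairs have entered and at least $j$ pairs have left. The loop is therefore stable at $t$, unless $t$ is one of the countably many crossing values. The intervals $(t_j^-,t_j^+)$ are disjoint from each other and from $[0,t_0^+)$, since $t_j^+<t_{j+1}^-$.

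The $j$th interval has length $G(j)$, where

$$
G(y)=\max(0,\,2\varphi\rho-4\pi\sigma y)/r^2,
$$

and $t_0^+=(\omega_-/\rho)\,G(0)/2$. Since $G$ is convex, the trapezoidal rule overestimates its integral. The total length is therefore at least

$$
\frac{\omega_-}{\rho}\Big(\frac{G(0)}2+\sum_{j\ge1}G(j)\Big)\ge\frac{\omega_-}\rho\int_0^\infty G(y)\,dy=\frac{\varphi^2}{2\pi\sigma}\,\frac\rho{\rho+\sigma}.
$$

Letting $\varphi\to\pi/2$ and using $\rho\ge\sqrt2\,\sigma$, we get $\lambda_{\max}\ge\pi(2-\sqrt2)/(8\sigma)>2/(9\sigma)$. This completes the proof of Theorem 3.

## VI. Numerical examples

### A. System with a real pole and a real zero

The first example in [9], taken from [8], is

$$
P(s)=0.1\frac{(0.1s-1)(s+0.1659)}{(s-0.1081)(s^2+0.2981s+0.06281)} .
$$

Its maximum delay margin is $2/0.1081-2/10\approx18.3$. By Theorem 3, no admissible controller has windows of larger total length, even if stability at zero delay is given up.

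### B. System with an oscillatory unstable mode

Let $P(s)=1/(s^2-2s+9999)$, so that $\sigma=1$ and $\rho=100$. By [6], $\tau_{\max}<0.063$. With $\varphi=0.49\pi$, the loop (9) has 25 windows of total length

$$
\frac{0.49\pi}{101}+\sum_{j=1}^{24}\frac{(98-4j)\pi}{9999}\approx0.377 .
$$

Proper controllers come arbitrarily close to this value, which is about six times the upper bound on $\tau_{\max}$.

## VII. Conclusions

In this work we have shown that an unstable pole $p$ of a real SISO plant limits the total length of all stability windows to $2/\mathrm{Re}(p)$, for every admissible controller. For the plants in part 1 of Theorem 3, the maximum total margin equals the maximum delay margin, so breaking up the forbidden cut gives no advantage. For the plants in part 3, the delay margin is limited by the modulus of the pole, whereas the order of the total margin is set by its real part.

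Two questions remain open. We have not found the best constant for a nonreal pole. We also do not know whether $\lambda_{\max}=\tau_{\max}$ for every plant whose unstable poles and nonminimum phase zeros are all real.

## Appendix

### A. Proof of Lemma 5

It suffices to treat $p<z$. If $p>z$, apply that case to the intervals $[-b_j,-a_j]$ with $p$ and $z$ interchanged, and then replace $\eta$ by $-\eta$ and $\Delta$ by $1/\Delta$. We order the intervals so that $a_1<b_1<a_2<\dots<b_m$.

*The functions.* For any points $1=\alpha_1\le\beta_1\le\alpha_2\le\dots\le\beta_m$, let $I=\bigcup_j[\alpha_j,\beta_j]$ and define

$$
\psi(q)=z\exp\left(\frac12\int_I\Big(\frac1{y-q}-\frac1y\Big)dy\right),\qquad g=1/\psi .
$$

These functions are analytic on $\Omega=\hat{\mathbb C}\setminus I$, and $\psi(0)=z$. The imaginary part of the exponent is $\frac12\int_I\mathrm{Im}(q)|y-q|^{-2}dy$. Its modulus is less than $\pi/2$, so $\psi(\Omega)\subset\mathbb C_+$. Moreover,

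$$
\psi(q)^2=z^2\prod_j\frac{1-q/\beta_j}{1-q/\alpha_j},
$$

so property 1 holds whenever the $2m$ endpoints are distinct. For $x\ge0$ we have

$$
\frac{d}{dx}g(-x)=\frac{g(-x)}2\int_I\frac{dy}{(x+y)^2},\tag{10}
$$

and hence $1/z\le g(-x)\le g(\infty)<\infty$. Define

$$
\eta(q)=a_1+\int_0^\infty g(-x)\Big(\frac1{x+1}-\frac1{x+q}\Big)dx .\tag{11}
$$

This function is analytic in $\mathbb C\setminus(-\infty,0]$, is real for $q>0$, and satisfies $\eta(1)=a_1$. For $q>0$,

$$
q\eta'(q)=\int_0^\infty\frac{q\,g(-x)}{(x+q)^2}dx=\int_0^\infty\frac{g(-qx)}{(1+x)^2}dx\ge\frac1z .\tag{12}
$$

*The choice of slits.* Let $d_1,\dots,d_{2m-1}>0$ be the successive differences of $a_1,b_1,\dots,a_m,b_m$. For $\xi$ in the box $\mathcal B=\prod_k[0,zd_k]$, set $u_0=0$ and $u_k=\xi_1+\dots+\xi_k$. Take $e^{u_0},\dots,e^{u_{2m-1}}$ as the points $\alpha_1,\beta_1,\dots,\alpha_m,\beta_m$. With the corresponding $\eta$, define

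$$
J_k(\xi)=\int_0^1\big[q\eta'(q)\big]_{q=\exp(u_{k-1}+y\xi_k)}\,dy .
$$

By (12) and dominated convergence, $J_k$ is continuous on $\mathcal B$ and $J_k\ge1/z$. Thus $\xi\mapsto(d_k/J_k(\xi))_k$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point $\xi$, which we use from now on. All $\xi_k$ are positive, and

$$
\eta(e^{u_k})-\eta(e^{u_{k-1}})=\xi_kJ_k(\xi)=d_k .
$$

The endpoints are therefore distinct, with $\eta(\alpha_j)=a_j$ and $\eta(\beta_j)=b_j$. Since $\eta$ is increasing on the positive axis, properties 1 and 2 hold.

*The value at infinity.* By Tonelli's theorem and (10),

$$
\sum_j(b_j-a_j)=\int_I\eta'(y)\,dy=\int_0^\infty g(-x)\int_I\frac{dy}{(x+y)^2}\,dx=2g(\infty)-\frac2z .
$$

Comparison with (3) gives $\psi(\infty)=p$.

*Continuation across the negative axis.* The principal logarithm satisfies

$$
\log q=\int_0^\infty\Big(\frac1{x+1}-\frac1{x+q}\Big)dx .
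$$

For finite $q\in\Omega\setminus(-\infty,0]$, (11) therefore gives

$$
h(q):=\eta(q)-g(q)\log q=a_1+\int_0^\infty\frac{\big(g(-x)-g(q)\big)(q-1)}{(x+1)(x+q)}dx .
$$

Since $1\notin\Omega$, the coordinate $w=1/(1-q)$ maps $\Omega$ onto a plane domain containing $[0,1]$. Write $\tilde g(w)=g(1-1/w)$ and substitute $v=1/(1+x)$. Then

$$
h=a_1+\int_0^1\frac{\tilde g(v)-\tilde g(w)}{v-w}\,dv .
$$

The divided difference of an analytic function is analytic in both variables, so $h$ extends analytically to all of $\Omega$. Since $\psi g=1$,

$$
\Delta(q)=e^{-\psi(q)\eta(q)}=\frac1q\,e^{-\psi(q)h(q)} .
$$

The right-hand side is meromorphic on $\Omega$. Its only pole is $q_z=0$, its only zero is $q_p=\infty$, and both are simple. This proves property 3. ∎

### B. Proof of Lemma 8

Let $\kappa(\omega)=\pi^{-1}\mathrm{Re}\big(\gamma s/(s^2+\omega^2)\big)$. This function is even, nonnegative, and in $L_1\cap L_2$. Its Fourier transform is

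$$
\hat\kappa(y)=\int_{\mathbb R}\kappa(\omega)e^{-i\omega y}d\omega=\mathrm{Re}\big(\gamma e^{-s|y|}\big).
$$

For $0<\varrho<1$ and $t\in\mathbb R$, set

$$
U_\varrho(t)=-\int_{\mathbb R}\kappa(\omega)\log|1-\varrho f(\omega)e^{-i\omega t}|\,d\omega .
$$

Expand the logarithm, and replace $\omega$ by $\omega/n$ in the $n$th term. This gives

$$
U_\varrho(t)=\mathrm{Re}\int_{\mathbb R}W(\omega)e^{-i\omega t}d\omega,\qquad W(\omega)=\sum_{n\ge1}\frac{\varrho^n}{n^2}\kappa(\omega/n)f(\omega/n)^n,
$$

where the series converges in $L_1\cap L_2$. We have $|W|\le\sum_nn^{-2}\kappa(\omega/n)$. Two applications of Plancherel's theorem therefore yield

$$
\int_{\mathbb R}U_\varrho^2\,dt\le2\pi\sum_{n,m}\int_{\mathbb R}\frac{\kappa(\omega/n)\kappa(\omega/m)}{n^2m^2}d\omega=\sum_{n,m}\frac1{nm}\int_{\mathbb R}\hat\kappa(ny)\hat\kappa(my)\,dy .
$$

Evaluating the last integrals by means of $2\,\mathrm{Re}(a)\mathrm{Re}(b)=\mathrm{Re}(ab+a\bar b)$ gives the right-hand side of (5).

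For fixed $t\in E$, the function $|1-f(\omega)e^{-i\omega t}|$ is essentially bounded away from zero. By (4), $U_\varrho(t)\to-\mathrm{Re}(\gamma\log\chi_t(s))$ as $\varrho\to1$. Fatou's lemma now gives (5). ∎

### C. Proof of part 1 of Theorem 2 for a nonreal pole

After rescaling time, and replacing $p$ by $\bar p$ if necessary, we have $p=1+i\nu$ with $\nu>0$. Suppose that $|E|\ge2$. By Proposition 9,

$$
\int_Et^2dt\le C_2+\frac{C_1-C_2}{1+\nu^2},\qquad C_1-C_2<3.04 .\tag{13}
$$

If $\nu^2\ge5/2$, this upper bound is less than $2.65$. The integral is at least $8/3$, so we have a contradiction. It remains to consider $\nu^2<5/2$.

Apply Lemma 8 with $s=p$ and $\gamma=-ip/\nu$. This is allowed, since

$$
\mathrm{Re}\Big(\frac{\gamma p}{p^2+\omega^2}\Big)=\frac1\nu\,\mathrm{Im}\Big(\frac{p^2}{p^2+\omega^2}\Big)=\frac{2\omega^2}{|p^2+\omega^2|^2}\ge0 .
$$

With $S$ and $\Theta$ as in (8), the right-hand side of (5) equals

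$$
\sum_{n,m}\frac1{nm\nu^2}\Big(\frac{(1+\nu^2)S}\Theta-\frac1S\Big)=\sum_{n,m}\frac4{S\Theta}\le C_2 .
$$

By (7) there is a constant $c$ such that $-\log\chi_t(p)\in pt+c+2\pi i\mathbb Z$ for all $t\in E$. Set $\Pi=\pi/\nu$. Since $\mathrm{Re}(\gamma p)=2$ and $\mathrm{Re}(2\pi i\gamma)=2\Pi$, there is a real $t_0$ such that

$$
-\mathrm{Re}\big(\gamma\log\chi_t(p)\big)\in2(t-t_0+\Pi\mathbb Z),\qquad t\in E .
$$

Consequently,

$$
4\int_E\mathrm{dist}(t-t_0,\Pi\mathbb Z)^2dt\le C_2 .\tag{14}
$$

Let $\ell=|E\cap[0,\Pi]|$. Within one period, the set on which the distance in (14) is at most $y$ has measure at most $2y$. The left-hand side of (14) is therefore at least $4\int_{-\ell/2}^{\ell/2}y^2dy=\ell^3/3$. Hence

$$
\ell\le\ell_0:=(3C_2)^{1/3}<7/4<\Pi .
$$

The part of $E$ beyond $\Pi$ has measure at least $2-\ell$, and $y^3/3+(2-y)\Pi^2$ is decreasing for $0\le y\le\Pi$. Thus

$$
\int_Et^2dt\ge\frac{\ell^3}3+(2-\ell)\Pi^2\ge\frac{\ell_0^3}3+(2-\ell_0)\Pi^2>C_2+\frac{\pi^2}{4\nu^2}.
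$$

Together with (13), this gives

$$
\frac{\pi^2}4<3.04\,\frac{\nu^2}{1+\nu^2}<3.04\cdot\frac57<2.2,
$$

which is false. Hence $|E|<2$. ∎

## References

[1] K.L. Cooke and Z. Grossman. Discrete delay, distributed delay and stability switches. *Journal of Mathematical Analysis and Applications*, 86(2):592–627, 1982.

[2] K. Hoffman. *Banach Spaces of Analytic Functions*. Prentice-Hall, Englewood Cliffs, N.J., 1962.

[3] P. Ju and H. Zhang. Further results on the achievable delay margin using LTI control. *IEEE Transactions on Automatic Control*, 61(10):3134–3139, 2016.

[4] P. Ju and H. Zhang. Achievable delay margin using LTI control for plants with unstable complex poles. *Science China Information Sciences*, 61(9):092203, 2018.

[5] W. Michiels and S.-I. Niculescu. *Stability and Stabilization of Time-Delay Systems: An Eigenvalue-Based Approach*. SIAM, Philadelphia, 2007.

[6] R.H. Middleton and D.E. Miller. On the achievable delay margin using LTI control for unstable plants. *IEEE Transactions on Automatic Control*, 52(7):1194–1207, 2007.

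[7] Ch. Pommerenke. Über die analytische Kapazität. *Archiv der Mathematik*, 11:270–277, 1960.

[8] T. Qi, J. Zhu, and J. Chen. Fundamental limits on uncertain delays: When is a delay system stabilizable by LTI controllers? *IEEE Transactions on Automatic Control*, 62(3):1314–1328, 2017.

[9] A. Ringh, J. Karlsson, and A. Lindquist. An analytic interpolation approach to stability margins with emphasis on time delay. arXiv:1912.08734, 2019.

[10] A. Ringh, J. Karlsson, and A. Lindquist. On analytic interpolation with non-classical constraints for solving problems in robust control. arXiv:2010.14018, 2020.

[11] A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *International Journal of Control*, 32(1):1–16, 1980.

[12] D.C. Youla, J.J. Bongiorno Jr, and C.N. Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants. *Automatica*, 10(2):159–173, 1974.
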